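# Hybrid Probabilistic Programs with Formally Integral Strategies: Matching between UP and SPP

Claude

*Autonomous unpublished manuscript*

## Abstract

Dekhtyar, Dekhtyar and Subrahmanian related entailment in Hybrid Probabilistic Programs with two-atom heads to a matching problem in which weights are combined by a commutative, associative and monotone function. They asked whether this problem can be NP-complete. We study it for *formally integral* functions, whose strict comparisons can always be reproduced by adding real numbers. If such a function can be evaluated on lists in polynomial time, its matching problem lies in SPP, so it is not NP-hard unless NP ⊆ SPP. On planar bipartite graphs this holds without formal integrality. On the other hand, for every language in UP we construct a polynomial time, left-continuous, formally integral t-norm such that the language reduces to its *bipartite* matching problem and to entailment. When a formally integral t-norm is given by an oracle, bipartite instances with $n$ vertices require $2^{\Omega(n^{1/4})}$ evaluations in the worst case. The construction also gives ordinary assignment instances whose test sets all have that size.

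## 1 Introduction

A lower bound on the probability of a conjunction is obtained from lower bounds $p,q$ on its parts by a rule that reflects what is known about their dependence. Independence gives $pq$, and ignorance gives $\max(0,p+q-1)$. Hybrid Probabilistic Programs (HPPs) [5] let the programmer supply any rule that satisfies a few axioms.

When rule heads have at most two atoms, finding the best bound for a long conjunction is a weighted matching problem. Dekhtyar, Dekhtyar and Subrahmanian [6] used this to obtain polynomial algorithms for six standard strategies. They asked whether some polynomial time strategy makes the matching problem NP-complete.

The standard strategies share a property: on each instance, some assignment of real costs explains every strict comparison between matchings. Functions with this property are called *formally integral*. For them, a best matching is always the optimum of an ordinary weighted matching problem, although its costs are not given. One might expect this to be enough for a polynomial algorithm. We prove two kinds of results.

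First, formal integrality is an obstacle to NP-hardness. For every efficient formally integral function, the matching problem lies in SPP, a counting class that also contains graph isomorphism [1]. The same holds for every efficient composition function on planar bipartite graphs. No relativizing argument can prove these problems NP-hard.

Second, formal integrality does not give an efficient algorithm, even on bipartite graphs. Every language in UP, and hence integer factoring, reduces to bipartite matching for a suitable formally integral strategy. In the model of [6], where the strategy is an oracle, the lower bound is unconditional and exponential in a power of the instance size. The oracle may be evaluated at arbitrary points of $[0,1]^2$. This is a real difficulty for the construction, because monotonicity lets an algorithm find hidden values by binary search.

We do not decide the question of [6] for functions that are not formally integral, except on planar bipartite graphs.

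Section 2 recalls the definitions. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 summarizes the results and discusses earlier work.

## 2 Background

### 2.1 Probabilistic strategies

A *composition function* is a commutative, associative and nondecreasing operation $\circ$ on $[0,1]$. We call $p_1\circ\dots\circ p_r$, for $r\ge1$, a *product*. The function is *efficient* if the product of a list of rationals is a rational computable in time polynomial in the size of the list. A *t-norm* is a composition function with identity $1$.

A p-strategy [6] combines intervals by applying a composition function $c^1$ to lower ends and a composition function $c^2$ to upper ends. For any t-norm $T$, the pair $(T,\min)$ with $md([p,q])=[p,1]$ is a conjunctive p-strategy.

**Definition 1** *A composition function is* formally integral *if every finite set of true strict inequalities between products remains true when each number $p$ is replaced by a suitable real $g(p)$ and $\circ$ is replaced by $+$. The map $g$ may depend on the set.*

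The term comes from the theory of ordered monoids [7].

**Example 1** *For independence take $g(p)=\log p$, with $g(0)$ very negative. For $\max(0,p+q-1)$ take $g(p)=p-1$. For $\min$, let $-g(p)>0$ grow quickly as $p$ decreases. The disjunctive functions of [6] follow by the substitution $p\mapsto1-p$.*

### 2.2 Programs and matchings

$HPP_2$ is the class of ground programs whose heads have at most two atoms. Its subclass $HPP_{2,0}$ has only facts $F:\mu$, where $\mu$ is an interval.

Suppose that the only strategy is $(T,\min)$. A *model* assigns an interval $h(U)$ to the conjunction of each nonempty set $U$ of atoms. It must satisfy $h(F)\subseteq\mu$ for each fact. For disjoint $U,U'$, the interval $h(U\cup U')$ must lie in the combination of $h(U)$ and $h(U')$, and $h(U)\subseteq md(h(U\cup U'))$. A program *entails* $F:\mu$ if $h(F)\subseteq\mu$ in all its models. As in [6], the entailment problem concerns consistent programs.

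**Definition 2** *An instance of $GWM_{max}(\circ)$ is a graph with rational edge weights in $[0,1]$ and a rational $B$. The question is whether some perfect matching has product at least $B$. For $GWM_{min}(\circ)$, replace "at least" by "at most".*

By [6, Theorem 5(1)], entailment in $HPP_2$ reduces in polynomial time to the problems $GWM_{max}(c^1)$ and $GWM_{min}(c^2)$ of the strategies used.

### 2.3 Complexity classes

A language is in UP if it has an NP verifier that accepts at most one witness for each input. It is in SPP if, for some nondeterministic polynomial time machine, the number of accepting paths minus the number of rejecting paths is $1$ on members and $0$ on other inputs.

It is known that UP ⊆ SPP ⊆ ⊕P and that SPP is closed under polynomial time Turing reductions [8]. There is an oracle relative to which NP ⊄ ⊕P [15]. Whether NP ⊆ SPP is open, and derandomization suggests that it may hold [13]. Our upper bounds are therefore a barrier to proving NP-hardness, and weaker evidence than a collapse of the polynomial hierarchy would be.

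## 3 Upper Bounds

Fix an instance, and let $O$ be the set of perfect matchings that meet the threshold. We treat $GWM_{max}$; the other case is symmetric.

In both proofs we find a poset that is empty if $O$ is empty and has a contractible order complex otherwise. Its Euler characteristic then gives

$$\sum_{\text{nonempty chains }C}(-1)^{|C|-1}=\begin{cases}1&O\neq\emptyset,\\0&O=\emptyset.\end{cases}\tag{1}$$

Suppose that chains have unique encodings of polynomial length, recognizable in polynomial time. Then (1) proves membership in SPP. The machine guesses a string, accepts a chain of odd size, rejects a chain of even size, and produces one path of each kind on all other strings.

### 3.1 Formally integral functions

**Theorem 1** *If $\circ$ is efficient and formally integral, then $GWM_{max}(\circ)$ and $GWM_{min}(\circ)$ are in SPP.*

**Proof.** Each matching in $O$ has a strictly larger product than each perfect matching outside $O$. By Definition 1, $O$ is the set of vertices of the perfect matching polytope $P$ in some open halfspace $J$. We may assume that no vertex lies on the boundary of $J$. The algorithm will not need to know $J$.

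For a nonempty face $F$, let $v(F)$ be its lexicographically largest vertex. Our poset consists of the faces with $v(F)\in O$, ordered by inclusion.

Choose a point $b(F)$ in the relative interior of each face, strictly on the same side of the boundary of $J$ as $v(F)$. Chains of faces triangulate $P$ with vertices $b(F)$. The order complex of our poset is the subcomplex induced by the vertices in $J$. Every point of $P\cap J$ has positive barycentric weight on these vertices. Shrinking its other weights to zero and renormalizing gives a deformation retraction of the convex set $P\cap J$ onto the subcomplex. Thus (1) holds.

Encode a face by the reduced row echelon form of the equations of its affine hull. This has polynomial size. We use two facts from [9]: $P$ has a polynomial separation algorithm, and for any rational polytope with such an algorithm one can optimize and find an affine basis of vertices in polynomial time.

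Given an affine subspace $L$ meeting $P$, find a point $z$ in the relative interior of $P\cap L$. The smallest face containing $z$ has the same affine hull as $P\cap(2z-P)$. So $L$ encodes a face exactly when it equals this hull. We can then compute $v(F)$ and test its product. Inclusion of faces is inclusion of their hulls, and chains have at most $\dim P+1$ members. □

**Corollary 1** *Over a fixed finite set of p-strategies with efficient, formally integral composition functions, entailment for $HPP_2$ is in SPP.*

The proof relativizes. Hence, relative to the oracle of [15], no efficient formally integral function has an NP-hard matching problem.

### 3.2 Planar bipartite graphs

**Theorem 2** *For every efficient composition function, both matching problems on planar bipartite graphs are in SPP.*

**Proof.** Suppose that perfect matchings satisfy $M+M'=Z+Z'$ as incidence vectors, with $M,M'\in O$. We claim that $Z\in O$ or $Z'\in O$. Assume $Z\ne M$, and put $A=M\setminus Z$ and $A'=Z\setminus M$. Then $Z=M-A+A'$ and $Z'=M'-A'+A$. If the product of $A'$ is at least that of $A$, then $Z\in O$. Otherwise $Z'\in O$.

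We now use the lattice of planar flows [12]. Fix a plane embedding and a perfect matching $M_0$, and direct all edges from one side of the bipartition to the other. Perfect matchings correspond bijectively to integer functions $h$ on the faces that vanish on the outer face and satisfy

$$h(\text{left of }e)-h(\text{right of }e)+[e\in M_0]\ge0\quad\text{for all edges }e.$$

The left side is the incidence vector of the matching. These functions are closed under pointwise minimum $\wedge$ and maximum $\vee$, and $h+h'=(h\wedge h')+(h\vee h')$. Their absolute values are bounded by the number of faces, so chains have polynomial length.

Our poset is $O$ itself. Let $h_0$ be a minimal element and let $h\in O$. Either $h_0\le h$, or $h_0\wedge h\notin O$. In both cases $h_0\vee h\in O$. Thus $h\mapsto h_0\vee h$ is an order-preserving map of $O$ that lies above both the identity and a constant map. Comparable order-preserving maps are homotopic [2], so $O$ is contractible and (1) holds. □

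## 4 Lower Bounds

We first construct a bipartite graph with a perfect matching $M_y$ for each word $y\in\{0,1\}^m$, each optimal for its own costs. We show that a part of $M_y$ is either optimal for all of these costs or reveals $y$. We then define a t-norm that treats the second kind of part as optimal only when $y$ is a hidden witness.

### 4.1 A family of assignment instances

Put $k=2m$ and $W=k(k+1)$. Encode $y$ by $z_{2j-1}=y_j$ and $z_{2j}=1-y_j$, and put $z_0=0$.

**Definition 3** *The network has nodes $d_0,\dots,d_k$ and nodes $(a,b,t)$ for $0\le a\le k$ and $0\le b\le t\le k$. We call $a$ the* tube, *$b$ the* line *and $t$ the* layer. *The arcs are as follows.*

- Segments *$\sigma_a(b,t)$ leave $(a,b,t)$. For $t<k$ the head is $(a,b,t+1)$. For $t=k$ it is $(0,b,b)$ if $a,b\ge1$, and $d_b$ otherwise. The cost is $0$. The capacity is $2k$ if $a,b\ge1$, and $4W$ otherwise.*
- Couplings *$\kappa_a(b,t)$, for $b<t$, go from $(a,t,t)$ to $(a,b,t)$, with cost $1$ and capacity $1$.*
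- Switch *$a$, for $a\ge1$, goes from $(a,0,0)$ to $d_a$, with cost $1-(2k+2)z_a$ and capacity $W$.*
- *For $b\ge1$, two* drains *go from $d_b$ to $d_0$, with costs $0$ and $2b$, each of capacity $W$.*

*Node $(a,t,t)$ supplies $t$ units for $t\ge1$, and $(a,0,0)$ supplies $W$ units for $a\ge1$. Node $d_0$ absorbs the total supply.*

Only the costs of the switches depend on $y$.

Define a flow $f^y$ as follows. Each coupling in layer $t$ carries $z_t$, and switch $a$ carries $Wz_a$. Put

$$\gamma(b,t)=b(1-z_b)+z_{b+1}+\dots+z_t\le k.$$

Conservation determines the flow on the segments:

$$f^y(\sigma_a(b,t))=\gamma(b,t)+\begin{cases}W(1-z_a)&a\ge1,\ b=0,\\ k\gamma(b,k)&a=0,\ b\ge1,\\0&\text{otherwise.}\end{cases}$$

Every segment is at most half full. The last segment of line $b\ge1$ in tube $0$ carries at most $W$. At $d_b$ we fill the free drain first. Thus the free drain is full if $z_b=1$, and the other drain is empty if $z_b=0$.

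**Lemma 1** *The flow $f^y$ is the unique minimum cost flow for the costs given by $y$.*

**Proof.** Give all nodes $(a,b,t)$ and $d_b$ the potential $2bz_b$. The reduced cost of an arc is its cost minus the potential of its tail plus that of its head.

A coupling has reduced cost $1-2tz_t+2bz_b$, which is negative if $z_t=1$ and positive otherwise. Switch $a$ has negative reduced cost if $z_a=1$ and positive reduced cost otherwise. The drains have reduced costs $-2bz_b$ and $2b(1-z_b)$.

So $f^y$ fills the negative arcs and avoids the positive ones. It is optimal, and every optimal flow agrees with it on those arcs. The remaining arcs are the segments and one drain for each $b$. They form a tree, on which conservation determines the flow. □

The *owner* of line $b\ge1$ is the bit $\lceil b/2\rceil$. The owner of line $0$ in tube $a\ge1$ is $\lceil a/2\rceil$. Line $0$ of tube $0$ has no owner. For $b\le2j$,

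$$\gamma(b,2j)=2\lceil b/2\rceil(1-z_b)+j-\lceil b/2\rceil.\tag{2}$$

Hence the flow on a segment in an even layer depends only on the owner's value, and changes when that value changes. For $b\le2j-2$, the flow on $\sigma_a(b,2j-1)$ exceeds that on $\sigma_a(b,2j-2)$ by $y_j$. Since $W$ is even and $\gamma(2j-1,2j-1)=(2j-1)(1-y_j)$,

$$f^y(\sigma_a(b,2j-1))\equiv y_j+j-1-\lceil b/2\rceil\pmod2\qquad(a\ge1,\ b\le2j-1).\tag{3}$$

We next turn the network into a graph in which a single matched edge displays the flow on an arc.

**Definition 4** *The bipartite graph $G_m$ has* rows *and* columns. *An arc of capacity $R$ contributes a* meter, *with rows $r_1,\dots,r_R$, columns $c_1,\dots,c_R$ and edges $r_uc_v$ for $u\le v$. Each node has one further row per unit of supply and one further column per unit of demand. Its* junction *joins its own rows and all rows of entering arcs to its own columns and all columns of leaving arcs, by a complete bipartite graph.*

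The vertex set $V$ has size $n=O(m^4)$. A perfect matching that uses $R-f$ edges of a meter assigns the value $f$ to its arc. The junctions make these values a feasible flow. Conversely, given a feasible integer flow, any choice of matchings of these sizes in the meters extends to a perfect matching.

Number the edges. Give an edge $r_uc_v$ of the meter of an arc $\alpha$ the triple

$$\big(-\mathrm{cost}(\alpha),\ (R-v+u)^2,\ 2^{\text{its number}}\big).$$

Give a junction edge the triple $(0,0,2^{\text{its number}})$. Combine the components into an integer cost $w_y$, using large multipliers independent of $y$, so that matchings are compared lexicographically. Distinct matchings have distinct costs. Let $M_y$ be the perfect matching of least $w_y$-cost. It is computable in polynomial time.

**Lemma 2** *In the meter of an arc on which $f^y$ has value $f$, the matching $M_y$ consists of the edges $r_uc_{u+f}$, $1\le u\le R-f$.*

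**Proof.** The first component and Lemma 1 force the flow $f^y$. Put $q=R-f$. For any $q$ disjoint meter edges, $\sum(v-u)\le qf$, so $\sum(R-v+u)\ge q^2$. By the Cauchy–Schwarz inequality, $\sum(R-v+u)^2\ge q^3$, with equality exactly when every edge has $v-u=f$. The meters can be chosen independently. □

### 4.2 Recovering the word

**Definition 5** *A set $S\subseteq V$ is* matchable *if $G_m[S]$ has a perfect matching. A matchable set is* rigid *if, for each switch, all perfect matchings of $G_m[S]$ use equally many edges of its meter. A set is* $y$-closed *if no edge of $M_y$ leaves it.*

Rigidity can be tested by weighted matching computations. The empty set is rigid and $V$ is not. If a rigid set is partitioned into matchable sets, all of them are rigid. On a rigid set, the cheapest perfect matching is the same for all $w_y$. We call it *canonical*.

**Lemma 3** *Let $S$ be $y$-closed and not rigid, and let $A$ be the part of $M_y$ inside $S$. There is a tube $a\ge1$ such that, for every $t$, $A$ has an edge in the meter of some $\sigma_a(b,t)$. Consequently $y$ can be computed from $A$ in polynomial time.*

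**Proof.** Some perfect matching $M'$ agrees with $M_y$ outside $S$ and has a different flow on some switch $a$. No arc enters the set of nodes in layers $0,\dots,t$ of tube $a$. The arcs leaving it are the switch and the segments of layer $t$. So the two flows differ on one of these segments.

Let $f$ be its flow under $M_y$. The meter edges of $M_y$ leave uncovered only $c_1,\dots,c_f$ and $r_{R-f+1},\dots,r_R$. No meter edge joins these vertices, because $2f\le R$. Therefore $M'$ omits one of these edges of $M_y$, and that edge belongs to $A$.

By Lemma 2, a meter edge in $A$ displays the flow on its arc. Now (3) gives each $y_j$. □

This already has a consequence for ordinary costs. A *test set* for an assignment instance is a set of pairs $(A,A')$ of matchings on the same vertices, with $A'$ cheaper than $A$, such that every nonoptimal perfect matching contains one of the sets $A$. It may be tailored to both the graph and the costs.

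**Theorem 3** *For every $x\in\{0,1\}^m$, every test set for $(G_m,w_x)$ has at least $2^m-1=2^{\Omega(n^{1/4})}$ members.*

**Proof.** For $y\ne x$, some pair has $A\subseteq M_y$. On its vertex set, $A$ is optimal for $w_y$ and not for $w_x$. That set is therefore not rigid, and $A$ determines $y$. □

The values of our t-norm will record the vertex set of a partial matching, but not its edges. We therefore need to recover $y$ from vertex sets as well.

**Lemma 4** *Given $S$ such that neither $S$ nor $V\setminus S$ is rigid, one can compute in polynomial time a list of at most four words that includes every $y$ for which $S$ is $y$-closed.*

**Proof.** Color $S$ red and its complement blue. Let $Y$ be the set of words $y$ with these two properties:

- Every edge of $M_y$ in the meter of a segment or coupling has ends of the same color.
- At each node $(a,b,t)$ with $t\ge1$, the vertices of the junction not covered by meter edges of $M_y$ include equally many blue rows and blue columns. The same then holds for red.

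If $S$ is $y$-closed, then $y\in Y$. Each individual condition depends on at most two bits, namely the owner of the line and $\lceil t/2\rceil$. So $Y$ is the solution set of a 2-SAT instance, and we can list up to five of its members in polynomial time. It suffices to show that if $|Y|>4$, then $S$ is not $y$-closed for any $y$.

Call a bit *free* if it is not constant on $Y$. Two free bits are *tied* if their sum modulo $2$ is constant on $Y$. Since $|Y|>4$, there are at least three classes of tied bits.

For a segment or coupling $\alpha$ and $y\in Y$, let $\beta_\alpha(y)$ count the blue edges of $M_y$ in its meter. Call $\alpha$ *red* if $\beta_\alpha$ is constant on $Y$, and define *blue* arcs symmetrically. An arc *varies* if its flow is not constant on $Y$. An arc that does not vary has both colors. We prove six facts, each of which also holds with the colors exchanged.

(a) *The count $\beta_\alpha$ does not increase when the flow increases. A varying red arc has only red meter edges in every $M_y$ with $y\in Y$, and it is not blue.*

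The meter matchings for flows $f<f'$ form disjoint paths. Each path has a single color, and has one more edge from the first matching than from the second. So the blue count cannot increase, and it is unchanged only if all the paths are red.

(b) *At a node $(a,b,t)$ with $t\ge1$, the sum of $\beta_\alpha$ over entering arcs minus the sum over leaving arcs is constant on $Y$. In particular, if all arcs there but one are red, so is the last.*

This is the second condition defining $Y$.

(c) *If two words of $Y$ give a segment flows $f$ and $f+1$, then the segment has a color.*

The two meter matchings form one path through $r_1,\dots,r_{R-f}$ and $c_{f+1},\dots,c_R$. Say it is red. Since $2f\le R$, every edge of the meter has an end on this path. Hence $\beta_\alpha=0$ on $Y$.

(d) *If $t\ge1$ and $\sigma_a(t,t)$ is red, then all arcs at $(a,t,t)$ are red.*

Their flows depend only on $z_t$. When $z_t$ changes from $0$ to $1$, the entering flows, if any, decrease by (2), and the coupling flows increase. By (a), all their contributions to the constant in (b) move in the same direction. So none of them changes.

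In (e) and (f), let $b\le2j-2$ be a line that has an owner, and suppose that the owner is not tied to $j$.

(e) *If $j$ is free, the five arcs*

$$\sigma_a(b,2j-2),\quad\kappa_a(b,2j-1),\quad\sigma_a(b,2j-1),\quad\kappa_a(b,2j),\quad\sigma_a(b,2j)$$

*have a common color.*

Some two words of $Y$ agree on the owner and differ on $j$. By (c), the middle segment has a color, say red. The two words give each outer segment the same flow. By (b), they give each coupling the same blue count. A coupling's count depends only on $y_j$, so both couplings are red. By (b), so are the outer segments.

(f) *The segment $\sigma_a(b,2j)$ is red if and only if $\sigma_a(b,2j-2)$ is red.*

If $j$ is not free, use (b). If the owner is not free, neither segment varies. Otherwise both vary, and we use (e) and (a).

Now let $h$ be the largest free bit. Let $j$ be the largest free bit not tied to $h$, and let $i$ be the largest free bit below $j$ not tied to $j$. These exist because there are three classes.

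By (e), $\sigma_0(2j,2h)$ has a color. By symmetry we may assume that it is red. No bit above $j$ is tied to $j$, so (f) shows that $\sigma_0(2j,2j)$ is red. By (d), $\sigma_a(2j,k)$ is red for every $a\ge1$.

Fix $a\ge1$. By (f), $\sigma_a(2j,2j)$ is red. By (d), so are all the couplings $\kappa_a(b,2j)$, and these vary. Consider a line $b\le2i$ whose owner is tied to $i$. By (e), $\sigma_a(b,2j-2)$ is red. No bit strictly between $i$ and $j$ is tied to $i$, so $\sigma_a(b,2i)$ is red by (f). This applies to $b=2i$. Hence all couplings $\kappa_a(b,2i)$ are red by (d), and they too vary.

It follows that every segment $\sigma_a(b,2i-1)$ is red. If its owner is tied to $i$, use (b) at $(a,b,2i)$. Otherwise use (e). All these segments vary, by (3). So for every $y\in Y$, all edges of $M_y$ in the segments of layer $2i-1$ of the tubes $a\ge1$ are red.

If $S$ were $y$-closed, Lemma 3 applied to $V\setminus S$ would give a blue edge among them. □

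### 4.3 An ordered semigroup

Let $X\subseteq\{0,1\}^m$ have at most one element. It will be accessed only by membership tests. If $X=\{x\}$, put $w=w_x$; otherwise put $w=w_{0\dots0}$. For matchable $S$, let $\nu(S)$ be the least $w$-cost of a perfect matching of $G_m[S]$. Put $\theta=\nu(V)$ if $X\ne\emptyset$, and $\theta=\nu(V)-1$ otherwise.

**Definition 6** *A nonempty set $S$ is* live *if $S$ and $V\setminus S$ are matchable and $S$ has one of these types. The table also defines $\varphi(S)$.*

| Type | Condition | $\varphi(S)$ |
|---|---|---|
| I | $S$ is rigid | $\nu(S)$ |
| II | $S$ is not rigid and $V\setminus S$ is rigid | $\theta-\nu(V\setminus S)$ |
| III | neither is rigid, $X=\{x\}$, and $S$ is $x$-closed | $\nu(S)=\theta-\nu(V\setminus S)$ |

The set $V$ has type II and $\varphi(V)=\theta$. Sets of type II are live whether or not a matching attains their value. This is what prevents an algorithm from learning about $X$ by working backward from the threshold.

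**Lemma 5** *If a live set $S$ is partitioned into live sets $S_1,\dots,S_r$, then $\varphi(S)\le\sum\varphi(S_i)$. If equality holds, then every nonempty union $U$ of parts is live, and $\varphi(U)$ is the sum of the values of its parts.*

**Proof.** Both $U$ and its complement are matchable. There are three cases.

If $S$ is rigid, then so are the parts and $U$. The inequality is subadditivity of $\nu$.

Suppose that some part, say $S_1$, has type II. Then the other parts are rigid and $S$ is not. The inequality reads

$$\nu(V\setminus S_1)\le\nu(V\setminus S)+\sum_{i\ge2}\nu(S_i),$$

which is again subadditivity. Either $U$ or its complement lies in $V\setminus S_1$ and is rigid, so $U$ is live.

In the remaining case, $S$ is not rigid and no part has type II. The inequality reads $\theta\le\nu(V\setminus S)+\sum\nu(S_i)$. This is true, with equality exactly when $X=\{x\}$ and all parts are $x$-closed. Then $U$ is $x$-closed and hence live.

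For the last assertion, apply the inequality to the partition of $U$, and to the partition of $S$ into $U$ and the remaining parts. □

Call a partition *tight* if equality holds. Number the vertices $0,\dots,n-1$ and put

$$\omega(S)=\sum_{v\in S}\big((n+1)^n+(n+1)^v\big).$$

If $\sum\omega(S_i)=\omega(S)$, then the $S_i$ partition $S$. Indeed, their sizes sum to at most $|S|\le n$, so no carries occur in base $n+1$.

Let $H$ consist of the odd integers at least $3$ and the *codes* $2\omega(S)$ of live sets. The *grade* of $N\in H$ is $\lfloor N/2\rfloor$. If $N,N'$ are the codes of the two parts of a tight partition of a live set, put $N\oplus N'=N+N'$. Otherwise put

$$N\oplus N'=2\big(\lfloor N/2\rfloor+\lfloor N'/2\rfloor\big)+1.$$

Grades add under $\oplus$. By Lemma 5, a bracketed sum is even exactly when its terms code a tight partition of a live set. Hence $\oplus$ is commutative and associative, and $N\oplus N'>N$. It is also nondecreasing: raising the grade of a term raises the grade of the sum, and making a term odd makes the sum odd.

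The following algorithms compute $H$ and $\oplus$ without knowing $w$.

**Algorithm Live.** Input: a set $S$.

1. If $S$ is empty, or $S$ or $V\setminus S$ is not matchable, answer no.
2. If $S$ or $V\setminus S$ is rigid, answer yes.
3. Compute the list of Lemma 4. Answer yes exactly if it contains some $y\in X$ for which $S$ is $y$-closed.

**Algorithm Tight.** Input: disjoint live sets $S_1,S_2$ whose union $S$ is live.

1. If $S$ is rigid, answer whether its canonical matching has no edge leaving $S_1$.
2. If a part, say $S_1$, has type II, answer whether the canonical matching of $V\setminus S_1$ has no edge leaving $S_2$.
3. If a part has type III, let $y$ be the word found by Live. Otherwise decode $y$ from the union of the two canonical matchings as in Lemma 3, and answer no if decoding fails. Answer whether $y\in X$ and both parts are $y$-closed.

**Lemma 6** *Both algorithms are correct. They run in time polynomial in $m$ and make a bounded number of membership tests in $X$.*

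**Proof.** For Live this is Lemma 4. The steps of Tight test equality in the three cases of Lemma 5, using uniqueness of cheapest matchings. If the partition is tight in step 3 and both parts are rigid, their canonical matchings form the part of $M_x$ inside $S$. Since $S$ is not rigid, Lemma 3 returns $x$. □

### 4.4 The p-strategy

Suppose that for each integer $s\ge1$ we are given a length $m_s$ and a set $X_s\subseteq\{0,1\}^{m_s}$ with at most one element. We place its semigroup $H$ in the interval

$$I_s=\Big(1-\frac1{2s},\ 1-\frac1{2s+1}\Big].$$

These intervals have disjoint closures. Put $Q=2\omega(V)+1$. Let $\psi$ be the decreasing affine map that sends $3$ to the right end of $I_s$ and $Q$ to its left end. For $p\in I_s$, let $\hat p$ be the largest $N\in H$ with $\psi(N)\ge p$. Define

$$T(p,q)=\begin{cases}\psi\big(\min(\hat p\oplus\hat q,\,Q)\big)&\text{if }p,q\text{ lie in the same }I_s,\\ \min(p,q)&\text{otherwise.}\end{cases}$$

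**Lemma 7** *$T$ is a left-continuous, formally integral t-norm. It satisfies Boole's bounds $\max(0,p+q-1)\le T(p,q)\le\min(p,q)$.*

**Proof.** For $p,q\in I_s$, the integer $\min(\hat p\oplus\hat q,Q)$ belongs to $H$ and exceeds $\hat p$ and $\hat q$. Hence

$$p+q-1\le1-\frac1{2s}\le T(p,q)<\min(p,q).$$

This gives the bounds. With monotonicity of $\oplus$, it also gives monotonicity of $T$. Commutativity and the identity law are immediate. Left-continuity holds because $\hat p$ is constant on intervals open on the left and closed on the right.

Call each $I_s$, and each point outside these intervals, a *level*. Under any bracketing, a product equals the product of its factors in the lowest level that occurs. Within $I_s$, the left endpoint is absorbing, as is $Q$ for the truncated sum. So associativity follows from that of $\oplus$.

For formal integrality, fix finitely many true inequalities $P<P'$ between products of at most $\ell$ factors. We assign costs to the factors so that $P$ always costs more than $P'$, and let $g$ be minus the cost.

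First suppose that all factors lie in one $I_s$. Give $p$ the cost $K\lfloor\hat p/2\rfloor+\eta(p)$, with $\eta$ and $K$ chosen as follows.

- If $\hat p=2\omega(S)$, put $\eta(p)=\varphi(S)+\varepsilon_p$. Here $0<\varepsilon_p<1/\ell$, and $\varepsilon_p>\ell\varepsilon_q$ whenever $q>p$.
- If $\hat p$ is odd, choose $\eta(p)>2\ell(\max|\varphi|+1)$, with $\eta(p)>\ell\eta(q)$ whenever $q>p$.
- Choose $K$ so large that all costs are positive and a difference in total grade outweighs the terms $\eta$.

Let $N$ and $N'$ be the $\oplus$-sums, without truncation, of the numbers $\hat p$ in $P$ and $P'$. Then $N\ge N'$. If their grades differ, $P$ costs more.

Suppose that $N'=2\omega(S)$ and $N=N'+1$. The $\eta$-sum of $P'$ is less than $\varphi(S)+1$. The $\eta$-sum of $P$ is at least $\varphi(S)+1$. This is clear if some factor has odd $\hat p$. Otherwise the factors code a partition of $S$ that is not tight, and we use Lemma 5 and integrality of $\varphi$.

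Suppose that $N=N'$. Then $P$ consists of a single number $p$, and every factor of $P'$ exceeds $p$. If $N$ is odd, the choice of $\eta(p)$ suffices. If $N$ is even, the terms $\varphi$ cancel and the choice of $\varepsilon_p$ suffices.

In general, give each one-point level the cost $1$. If $P<P'$, then either the lowest level of $P$ is below all levels of $P'$, or both have the same lowest level $I_s$ and their subproducts there satisfy the strict inequality. Choose costs within each $I_s$ for these subproducts as above. Finally, scale the levels by positive factors that grow quickly as the level descends. □

We can now state the main results.

**Theorem 4** *For every language $L\in$ UP there is an efficient, left-continuous, formally integral t-norm $T$, within Boole's bounds, such that $L$ has polynomial time many-one reductions to*

1. *$GWM_{max}(T)$ on bipartite graphs, and*
2. *entailment for consistent $HPP_{2,0}$ programs over the single strategy $(T,\min)$.*

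**Proof.** Identify strings with positive integers $s$. Let $X_s$ be the set of witnesses for $s$, padded to a common length $m_s$ polynomial in the length of $s$. Take $T$ from Lemma 7.

Given a rational $p\in I_s$, we can find $s$ in polynomial time, and its length is bounded by that of $p$. Finding $\hat p$ requires at most one call to Live. So $T$ is computable in polynomial time by Lemma 6. Every product is one of its factors or a number $\psi(N)$ belonging to the interval of a factor. Hence $T$ is efficient.

Given $s$, take $G_{m_s}$ and delete the edges that lie in no perfect matching. The ends of each remaining edge $e$ form a live set of type I. Give $e$ the weight $\psi(2\omega(e))$, and put $B=\psi(2\omega(V))$. This construction does not consult $X_s$.

A perfect matching has product at least $B$ exactly when its edges form a tight partition of $V$. This means that its $w$-cost is $\theta$. Such a matching exists exactly when $X_s\ne\emptyset$, which proves (1).

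For (2), take an atom for each vertex. For each edge $e$, include the fact that the conjunction of its ends lies in $[\psi(2\omega(e)),1]$. Ask whether the conjunction of all atoms lies in $[B,1]$. If $X_s=\{x\}$, composing the facts of $M_x$ proves the query.

For any nonempty set $U$ of vertices, let $\lambda(U)$ be the largest product of a set of edges covering $U$. Then

$$\lambda(U)\ge\lambda(U\cup U')\ge T(\lambda(U),\lambda(U')).$$

So $h(U)=[\lambda(U),1]$ is a model, and the program is consistent. A cover of $V$ that is not a perfect matching has grade greater than $\omega(V)$, and hence product less than $B$. If $X_s=\emptyset$, this gives $\lambda(V)<B$, and the query is not entailed. □

**Theorem 5** *Consider randomized algorithms that have oracle access to $T$ on all of $[0,1]^2$ and are correct with probability at least $2/3$ for every left-continuous, formally integral t-norm. Such an algorithm needs $2^{\Omega(n^{1/4})}$ oracle calls in the worst case to solve $GWM_{max}(T)$ on bipartite graphs with at most $n$ vertices. The same bound holds for entailment in consistent $HPP_{2,0}$ programs over $(T,\min)$ with at most $n$ atoms.*

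**Proof.** Let $m_1=m$ and $X_1=X$, and fix the data for all other intervals. The instances in Theorem 4 do not depend on $X$, and their answer is yes exactly when $X\ne\emptyset$. By Lemma 6, each oracle call can be simulated with a bounded number of membership tests in $X$.

A run that makes $q$ tests when $X=\emptyset$ tests a uniformly random word $x$ with probability at most $q/2^m$. If it does not test $x$, it behaves identically when $X=\{x\}$. So $\Omega(2^m)$ calls are needed, and $G_m$ has $O(m^4)$ vertices. □

Theorems 1 and 4 together give a problem of intermediate complexity.

**Corollary 2** *If P ≠ UP and NP ⊄ SPP, there is an efficient, left-continuous t-norm for which $GWM_{max}$ is neither in P nor NP-hard. This holds both on all graphs and on bipartite graphs.*

## 5 Conclusions

The axioms of a p-strategy let us combine and compare probabilities, but they do not let us undo a combination. We have shown that, with oracle access to the strategy, this makes even bipartite matching intractable. It remains so when all comparisons are known to agree with ordinary additive costs. Table 1 summarizes the results; the upper bounds assume an efficient function.

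Table 1: Complexity of generalized weighted matching

| Functions | Graphs | Upper bound | Lower bounds |
|---|---|---|---|
| formally integral | all, or bipartite | SPP | each UP language, for some t-norm; $2^{\Omega(n^{1/4})}$ oracle calls |
| arbitrary | planar bipartite | SPP | none proved here |

The closest positive result is that of Burkard, Hahn and Zimmermann [3], who solve the assignment problem in polynomial time over totally ordered commutative semigroups with a divisibility axiom. Zimmermann's book [16] develops this theory. Theorem 5 shows that formal integrality cannot replace that axiom. Cohen-Addad et al. [4] find a minimum weight perfect matching of a complete bipartite graph in polynomial time from exact comparisons of hidden additive weights. In our setting strict comparisons are truthful, but a tie can conceal a difference, and this is enough to make the problem hard.

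Several tools are borrowed. The homotopy arguments in Section 3 are standard [2], and so is the reduction of flows to matchings, apart from the meters used here. Test sets in integer programming were studied by Thomas [14]. The assembly of $T$ from separate intervals is an ordinal sum of subnorms in the sense of Jenei [10], and the sets of type II resemble the reflected elements of his rotation construction [11].

**Open question.** Is $GWM_{max}(\circ)$ on bipartite graphs in SPP for every efficient composition function? Theorems 1 and 2 show that a counterexample needs both nonplanar graphs and a function that is not formally integral.

## References

[1] V. Arvind and P. Kurur. Graph isomorphism is in SPP. *Information and Computation* 204, 2006.

[2] A. Björner. Topological methods. In *Handbook of Combinatorics*, Elsevier, 1995.

[3] R. E. Burkard, W. Hahn and U. Zimmermann. An algebraic approach to assignment problems. *Mathematical Programming* 12, 1977.

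[4] V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.

[5] A. Dekhtyar and V. S. Subrahmanian. Hybrid probabilistic programs. *Journal of Logic Programming* 43, 2000.

[6] M. I. Dekhtyar, A. Dekhtyar and V. S. Subrahmanian. Hybrid probabilistic programs: algorithms and complexity. *Proc. UAI*, 1999.

[7] K. Evans, M. Konikoff, J. J. Madden, R. Mathis and G. Whipple. Totally ordered commutative monoids. *Semigroup Forum* 62, 2001.

[8] S. Fenner, L. Fortnow and S. Kurtz. Gap-definable counting classes. *Journal of Computer and System Sciences* 48, 1994.

[9] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] S. Jenei. A note on the ordinal sum theorem and its consequence for the construction of triangular norms. *Fuzzy Sets and Systems* 126, 2002.

[11] S. Jenei. Structure of left-continuous triangular norms with strong induced negations (I): rotation construction. *Journal of Applied Non-Classical Logics* 10, 2000.

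[12] S. Khuller, J. Naor and P. Klein. The lattice structure of flow in planar graphs. *SIAM Journal on Discrete Mathematics* 6, 1993.

[13] A. Klivans and D. van Melkebeek. Graph nonisomorphism has subexponential size proofs unless the polynomial-time hierarchy collapses. *SIAM Journal on Computing* 31, 2002.

[14] R. R. Thomas. A geometric Buchberger algorithm for integer programming. *Mathematics of Operations Research* 20, 1995.

[15] J. Torán. Complexity classes defined by counting quantifiers. *Journal of the ACM* 38, 1991.

[16] U. Zimmermann. *Linear and Combinatorial Optimization in Ordered Algebraic Structures*. North-Holland, 1981.
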